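\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}
\usepackage[top=2.8cm,bottom=2.8cm,left=2.6cm,right=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}

\newcommand{\bB}{\mathbf B}
\newcommand{\bS}{\mathbf S}
\newcommand{\bA}{\mathbf A}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\blkdiag}{\operatorname{blkdiag}}
\newcommand{\Solve}{\operatorname{Solve}}

\begin{document}

\title[Solving arrow-shaped systems from their Schur complements]
{The worst-case cost of solving arrow-shaped multiple saddle-point linear
systems from their forward Schur complements}
\author{Claude}
\date{Autonomous unpublished manuscript}

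\begin{abstract}
We ask how much work is left in an arrow-shaped saddle-point system with $N$
constraint blocks once its diagonal blocks and its exact forward Schur
complements are known. The constraint blocks are accessed through
matrix-vector products, which we count in exact arithmetic and in the worst
case over all block sizes. Solving the system takes exactly $2^N-1$ products
with these blocks and as many with their transposes. If each block interacts
only with the $w$ nearest blocks on either side, the count is $2N-1$ for $w=1$,
$N^2-N+1$ for $w=2$, and exponential in $N$ for every $w\ge3$. With fewer
products with the constraint matrix, and for a given condition number, no
adaptive or randomized method has a smaller worst-case energy error than the
Chebyshev iteration preconditioned by the incomplete Schur complements.
\end{abstract}
\maketitle

\section{Introduction}
This paper is concerned with the arrow-shaped linear system
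\begin{equation}\label{sys}
\mathcal A\begin{bmatrix}u\\ y\end{bmatrix}=\begin{bmatrix}f\\ g\end{bmatrix},
\qquad
\mathcal A=\begin{bmatrix}
A_0&B_1^\top&\cdots&B_N^\top\\
B_1&-A_1&&\\
\vdots&&\ddots&\\
B_N&&&-A_N
\end{bmatrix}
\equiv\begin{bmatrix}A_0&\bB^\top\\ \bB&-\bA_+\end{bmatrix},
\end{equation}
where $N\ge2$ and $A_k\in\R^{n_k\times n_k}$. We work under two assumptions.

\begin{Assumption}\label{ass1}
$A_0$ is symmetric positive definite (SPD), $A_1,\dots,A_N$ are symmetric
positive semidefinite, and $\mathcal A$ is invertible.
\end{Assumption}

\begin{Assumption}\label{ass2}
For a given integer $1\le w\le N-1$, we have $B_kA_0^{-1}B_l^\top=0$ whenever
$|k-l|>w$.
\end{Assumption}

We call $w$ the \emph{coupling bandwidth}. A general arrow matrix corresponds
to $w=N-1$, for which Assumption~\ref{ass2} is no restriction. Applications,
among them liquid crystal models, interior point methods and Stokes--Darcy
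flow, are surveyed in \cite{BG}.

Block preconditioners are usually derived from an ideal version in which the
Schur complements, that is, the pivots of the block LDL factorization, are
inverted exactly. With two blocks this gives convergence in two or three
iterations \cite{MGW,Ipsen}, although not for every choice of preconditioner
\cite{SO}. With $N+1$ blocks in tridiagonal form, exact Schur complements give
a block diagonal preconditioner with condition number $O(N)$ \cite{SZ}, a
block triangular one for which GMRES needs at most $N+1$ iterations
\cite{CJL}, and an SPD one for which MINRES needs two \cite{PP}. Arrow matrices
with $N=2$ are treated in \cite{BeikBenzi,BG}. For general $N$, Bergamaschi and
Bergamaschi \cite{BB} derived a recursion for the exact, or \emph{full},
forward Schur complements $S_k$. They compared them with the \emph{incomplete}
ones, $\widetilde S_k=A_k+B_kA_0^{-1}B_k^\top$, and found in a test with $N=2$
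that the incomplete ones give the faster block diagonal preconditioner.

That comparison concerns one way of using the $S_k$. A block triangular
preconditioner, or a nested iteration, might exploit them better. We therefore
ask the following question. \emph{If all the $S_k$ were available at no cost,
how many products with the blocks $B_k$ and $B_k^\top$ would the best possible
method still need?}

We answer it exactly for all $N$ and $w$, in exact arithmetic and in the worst
case over all block sizes. Define
\begin{equation}\label{nu}
\nu_N=1,\qquad
\nu_k=2+\sum_{j=k+1}^{\min\{k+w-1,\,N-1\}}\nu_j\quad(1\le k<N),\qquad
L=\sum_{k=1}^N\nu_k .
\end{equation}
The system can be solved with $\nu_k$ products with $B_k$ and $\nu_k$ with
$B_k^\top$, for each $k$. If any one of these $2N$ counts is lowered by one,
while the others are raised to any fixed value, the worst-case error in $u$ is
no smaller than that of a guess that uses no products. For general arrow
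matrices $\nu_k=2^{N-k}$ and $L=2^N-1$. We also find the smallest worst-case
energy error in $y$ after $q$ products with $\bB$, for a given condition number
of the incompletely preconditioned system for $y$. It equals the Chebyshev
bound for every $q<L$, and is zero for $q\ge L$. In this sense the full Schur
complements give no advantage over the incomplete ones until they give the
exact solution.

Several ingredients are classical. Recursive block elimination with two inner
solves per level is the pattern of the W-cycle and of algebraic multilevel
methods \cite{AV}. Our worst-case matrices have diagonal pivots for the same
reason as cyclic reduction does \cite{BGN}. The optimality of Chebyshev-type
rates for unstructured systems goes back to Nemirovsky \cite{Nem}, and lower
bounds for randomized methods are given in \cite{DEM,Shamir}. In those results
the method has no Schur complements at its disposal. We know of no earlier
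lower bound that covers all the methods that do.

In Section~\ref{sec:model} we define the admissible methods.
Section~\ref{sec:direct} constructs a direct solver with the counts
\eqref{nu}, and Section~\ref{sec:lower} proves that it is optimal.
Section~\ref{sec:iter} applies the analysis to iterative methods, block
preconditioners and reorderings. Section~\ref{sec:conc} lists the limits of the
results and two open problems.

\section{Forward methods: definition and cost}\label{sec:model}
Eliminating $u$ from \eqref{sys} gives
\begin{equation}\label{red}
\bS y=r,\qquad u=A_0^{-1}(f-\bB^\top y),\qquad\text{where}\quad
\bS=\bA_++\bB A_0^{-1}\bB^\top,\quad r=\bB A_0^{-1}f-g .
\end{equation}
The matrix $\bS$ is SPD by Assumption~\ref{ass1}, and its blocks $\bS_{kl}$
vanish for $|k-l|>w$. Let $\bS^{(j)}$ be its leading $j\times j$ block
submatrix. Subscripts such as $<j$ select ranges of blocks, and
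$\|x\|_M^2=x^\top Mx$. The incomplete and the full Schur complements are
\[
\widetilde S_k=\bS_{kk},\qquad
S_k=\bS_{kk}-\bS_{k,<k}\,(\bS^{(k-1)})^{-1}\,\bS_{<k,k}.
\]
They are SPD, and $A_0,-S_1,\dots,-S_N$ are the block pivots of $\mathcal A$.
For any vector $\rho$ with $j$ blocks, block elimination reads
\begin{equation}\label{elim}
(\bS^{(j)})^{-1}\rho=
\begin{bmatrix}z-(\bS^{(j-1)})^{-1}\bS_{<j,j}\,s\\ s\end{bmatrix},
\qquad z=(\bS^{(j-1)})^{-1}\rho_{<j},\quad
s=S_j^{-1}(\rho_j-\bS_{j,<j}\,z).
\end{equation}

\begin{definition}\label{def:method}
Fix $N$ and $w$. A \emph{forward method} receives as data the block sizes, the
vectors $f,g$, and all the entries of $A_0$ and of $A_k$, $\widetilde S_k$,
$S_k$ for $k=1,\dots,N$. It accesses the blocks $B_k$ in steps. In a
\emph{$\bB$-step} it chooses some or all of the indices $k$, with one vector
$x_k$ for each, and obtains the products $B_kx_k$. A \emph{$\bB^\top$-step} is
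defined in the same way. Between steps it may perform any (measurable)
computation in exact arithmetic, and may use random numbers. The total number
of steps is bounded by some $Q$, which is arbitrary but does not depend on the
input.
\end{definition}

Thus the Schur complements can be inverted, scaled or combined for free.
Without the bound $Q$, a method could read off the whole of $\bB$ by
$\bB^\top$-steps. The \emph{worst-case error} of a method is the supremum, over
the admissible systems of all block sizes, of its error averaged over its own
random choices.

\section{A direct solver based on the full Schur complements}\label{sec:direct}

\subsection{Order of the visits}
The solver visits the blocks in an order described by a word $\sigma$ in the
letters $1,\dots,N$. Start from the one-letter word $N$. Then, for
$k=N-1,\dots,1$, insert the letter $k$ at both ends, and also between any two
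neighboring letters that are both at most $k+w$. For $N=4$ and $w=2$ the stages
are
\[
4,\qquad 343,\qquad 2324232,\qquad 1213124213121 .
\]
A word is \emph{ranked} if a larger letter occurs between any two equal
letters. This is a node ranking of a path in the sense of \cite{IRV}.

\begin{lemma}\label{lem:word}
The word $\sigma$ is ranked, its neighboring letters differ by at most $w$, and
the letter $k$ occurs $\nu_k$ times.
\end{lemma}

\begin{proof}
The copies of $k$ are placed in different gaps or ends of a word of larger
letters, so $\sigma$ is ranked. Each copy is placed next to letters in
$\{k+1,\dots,k+w\}$, which gives the second claim.

For the count, let $\nu_k$ denote for the moment the number of copies of $k$.
Each copy of $k<N$ has, when it is inserted, exactly one neighbor equal to
$k+1$. This is clear at the ends. An inner gap that receives $k$ cannot have
both letters in $\{k+2,\dots,k+w\}$, since it would already have received
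$k+1$. Nor can both letters equal $k+1$. Hence stage $k$ acts as follows on the
unordered pairs of neighbors. It replaces some pairs $\{k+1,b\}$ by $\{k,b\}$,
which keeps their larger letter, and it creates $\nu_k$ new pairs
$\{k,k+1\}$. Consequently, just before stage $k$, there are exactly
$\nu_{b-1}$ pairs with larger letter $b$, for $k+2\le b\le N$. The letter $k$
is inserted in those with $b\le k+w$ and at the two ends. This is the
recurrence \eqref{nu}.
\end{proof}

Table~\ref{tab:counts} gives the solution of \eqref{nu} in four cases. The
total $L$ is nondecreasing in $w$, so it grows exponentially with $N$ for every
$w\ge3$.

\begin{table}[h!]
\centering
\begin{tabular}{c|cc|rrr}
$w$ & $\nu_k\ (k<N)$ & $L$ & $N=5$ & $N=10$ & $N=20$\\ \hline
$1$   & $2$            & $2N-1$           & 9  & 19   & 39\\
$2$   & $2(N-k)$       & $N^2-N+1$        & 21 & 91   & 381\\
$3$   & $2F_{N-k+2}-2$ & $2F_{N+3}-2N-3$  & 29 & 443  & 57\,271\\
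$N-1$ & $2^{N-k}$      & $2^N-1$          & 31 & 1023 & 1\,048\,575
\end{tabular}
\medskip
\caption{The counts \eqref{nu} and some values of $L$. Here $F_j$ are the
Fibonacci numbers, with $F_1=F_2=1$.}
\label{tab:counts}
\end{table}

\subsection{The algorithm}
Algorithm~\ref{alg:solve} applies \eqref{elim} recursively. It skips the inner
solves whose right-hand side is zero or whose result is not needed.
Algorithm~\ref{alg:main} calls it during a forward and a backward
substitution.

\begin{algorithm}[h!]
\begin{algorithmic}
\STATE $j=\min\{a,b\}-1$
\STATE \textbf{if} $j=0$ or $\max\{a,b\}>j+w$ \textbf{then return} $0$
\STATE $z=\Solve(a,j,\rho_{<j})$
\STATE $s=S_j^{-1}(\rho_j-\bS_{j,<j}\,z)$ \hfill (visit to block $j$)
\STATE $z'=\Solve(j,b,\bS_{<j,j}\,s)$
\STATE \textbf{return} $[\,z-z';\ s\,]$
\end{algorithmic}
\caption{$\Solve(a,b,\rho)$, for a vector $\rho$ with $\min\{a,b\}-1$ blocks.}
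\label{alg:solve}
\end{algorithm}

\begin{algorithm}[h!]
\begin{algorithmic}
\STATE $z=$ the empty vector
\FOR{$k=1,\dots,N$}
\STATE $t_k=S_k^{-1}(r_k-\bS_{k,<k}\,z)$ \hfill (visit to block $k$)
\STATE \textbf{if} $k<N$ \textbf{then}
 $z=[\,z-\Solve(k,k+1,\bS_{<k,k}\,t_k);\ t_k\,]$
\ENDFOR
\STATE $y_N=t_N$
\FOR{$k=N-1,\dots,1$}
\STATE $\rho=\bS_{\le k,>k}\,y_{>k}$, \quad $z=\Solve(k+1,k,\rho_{<k})$
\STATE $y_k=t_k-S_k^{-1}(\rho_k-\bS_{k,<k}\,z)$ \hfill (visit to block $k$)
\ENDFOR
\STATE $u=A_0^{-1}f-\sum_kA_0^{-1}B_k^\top y_k$
\end{algorithmic}
\caption{Solution of the system \eqref{sys}.}
\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass1} and~\ref{ass2}, Algorithm~\ref{alg:main} solves
\eqref{sys}. It can be implemented as a forward method that performs $\nu_k$
products with $B_k$ and $\nu_k$ products with $B_k^\top$, for each $k$.
\end{theorem}

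\begin{proof}
We first show, by induction on $j=\min\{a,b\}-1$, that if $\rho_l=0$ for
$l<a-w$, then $\Solve(a,b,\rho)$ agrees with $(\bS^{(j)})^{-1}\rho$ in all
blocks $l\ge b-w$. If $j<a-w$ then $\rho=0$. If $j=0$ or $j<b-w$ there is no
block to check. In the remaining case, the induction hypothesis shows that $z$
is correct in the blocks $l\ge j-w$. Only these enter $\bS_{j,<j}z$, so $s$ is
as in \eqref{elim}. The vector $\bS_{<j,j}s$ vanishes in the blocks $l<j-w$,
so $z'$ is correct in the blocks $l\ge b-w$. Since $b>j$, the claim follows
from \eqref{elim}.

By this claim and \eqref{elim}, at the start of pass $k$ of the first loop the
vector $z$ agrees with $(\bS^{(k-1)})^{-1}r_{<k}$ in the blocks $l\ge k-w$.
Therefore $t_k$ is the last block of $(\bS^{(k)})^{-1}r_{\le k}$, and $y_N$ is
correct. In the second loop, the exact solution satisfies
$y_{\le k}=(\bS^{(k)})^{-1}(r_{\le k}-\rho)$, and $\rho_l=0$ for $l<k+1-w$.
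The claim and \eqref{elim} then show that $y_k$ is correct.

The visits made by $\Solve(a,b,\cdot)$ spell the word that is eventually
inserted between two neighbors $a,b$ in the construction of $\sigma$, because
both obey the same recursion. The visits written out in
Algorithm~\ref{alg:main} correspond to $N$ and to the letters inserted at the
ends. Hence the sequence of all visits is $\sigma$.

It remains to carry out a visit to block $k$ with one product with $B_k$ and
one with $B_k^\top$. Along with the vector $s$ produced by the visit, we
compute and store its \emph{image} $A_0^{-1}B_k^\top s$. Every block of $z$,
$z'$ and $y$ is a linear combination of such vectors, so its image is known
without further products. Right-hand sides are never formed. Each $\rho$ is
represented by a vector $h$, a sum of images, such that $\rho_l=B_lh$ for all
its blocks. Then
\[
\rho_k-\bS_{k,<k}\,z=B_k\Big(h-\sum_{l<k}A_0^{-1}B_l^\top z_l\Big)
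\]
takes one product. For $r$ we use $h=A_0^{-1}f$ and subtract $g_k$. Finally,
$u$ is assembled from the images of the $y_k$. Lemma~\ref{lem:word} gives the
counts.
\end{proof}

\begin{Remark}\label{rem:hanoi}
For $w=N-1$ we have $\sigma=\sigma^{[N]}$, where $\sigma^{[1]}=1$ and
$\sigma^{[k]}=\sigma^{[k-1]}\,k\,\sigma^{[k-1]}$. This is the order in which
the discs move in the Tower of Hanoi. In this case there is a simpler
implementation. Start from $y=0$, $u=A_0^{-1}f$, and for each letter $k$ of
$\sigma$ perform
\begin{equation}\label{relax}
s=S_k^{-1}(B_ku-A_ky_k-g_k),\qquad y_k\leftarrow y_k+s,\qquad
u\leftarrow u-A_0^{-1}B_k^\top s .
\end{equation}
The expression in parentheses is $(r-\bS y)_k$. By induction and \eqref{elim},
the sweep $\sigma^{[k]}$ annihilates the first $k$ blocks of $r-\bS y$,
whatever the current $y$.
\end{Remark}

\subsection{An example}
Let $N=3$, $w=2$, $A_0=I_8$ and $\bA_+=0$. For $u=(u_0,\dots,u_7)$, assign the
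seven constraints $u_{i-1}-u_i=0$ to the blocks $1,2,1,3,1,2,1$. Then
$S_1=2I_4$, $S_2=I_2$ and $S_3=\frac12$. With $f=(8,0,\dots,0)$, the sweep
\eqref{relax} gives the following vectors $u$.
\begin{center}
\begin{tabular}{c|rrrrrrrr}
visit & $u_0$&$u_1$&$u_2$&$u_3$&$u_4$&$u_5$&$u_6$&$u_7$\\ \hline
1&4&4&0&0&0&0&0&0\\
2&4&0&4&0&0&0&0&0\\
1&2&2&2&2&0&0&0&0\\
3&2&2&2&$-2$&4&0&0&0\\
1&2&2&0&0&2&2&0&0\\
2&2&0&2&0&2&0&2&0\\
1&1&1&1&1&1&1&1&1
\end{tabular}
\end{center}
The last row is the solution. Since the Schur complements are diagonal, each
visit extends the support by only one entry. In the next section we turn this
observation into a bound for all forward methods.

\section{Lower bounds for forward methods}\label{sec:lower}

\subsection{Chain systems}
Let $\tau=\tau_1\cdots\tau_\ell$ be a word containing all the letters
$1,\dots,N$. Let $C\in\R^{\ell\times(\ell+1)}$ have full row rank, with columns
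numbered $0,\dots,\ell$ and nonzero entries only in the positions $(i,i-1)$ and
$(i,i)$. Then $G=CC^\top$ is tridiagonal and SPD. Let $U_1,\dots,U_{2\ell}$ be
orthogonal $d\times d$ matrices. We split $u$ into \emph{cells}
$u^{(0)},\dots,u^{(\ell)}\in\R^d$, split $y$ into cells
$y^{(1)},\dots,y^{(\ell)}\in\R^d$, and define
\begin{equation}\label{chain}
(\bB u)^{(i)}=C_{i,i-1}\,U_{2i-1}\,u^{(i-1)}+C_{ii}\,U_{2i}^\top\,u^{(i)},
\qquad i=1,\dots,\ell .
\end{equation}
The block $B_k$ consists of the rows of the cells $i$ with $\tau_i=k$. The
\emph{chain system} is \eqref{sys} with these blocks, $A_0=I$, $\bA_+=0$, $g=0$
and $f=(v_0,0,\dots,0)$, where $v_0\in\R^d$ is a fixed unit vector.

Put $V_0=I$, $V_j=U_j\cdots U_1$ and $v_j=V_jv_0$. With the cells listed in
their natural order,
\begin{equation}\label{gauge}
\bB=\mathcal V\,(C\otimes I_d)\,\mathcal W^\top,\qquad
\bS=\mathcal V\,(G\otimes I_d)\,\mathcal V^\top,
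\end{equation}
where $\mathcal V=\blkdiag(V_1,V_3,\dots,V_{2\ell-1})$ and
$\mathcal W=\blkdiag(V_0,V_2,\dots,V_{2\ell})$. So $\bB$ has full row rank and
Assumption~\ref{ass1} holds. If $e_i$ denotes the $i$-th coordinate vector, the
solution is
\begin{equation}\label{sol}
y^{(i)}=\eta_i\,v_{2i-1},\qquad u^{(i)}=\xi_i\,v_{2i},\qquad\text{where}\quad
\eta=G^{-1}Ce_0,\quad \xi=e_0-C^\top\eta .
\end{equation}

\begin{lemma}\label{lem:chain}
If $\tau$ is ranked, the matrices $\widetilde S_k$ and $S_k$ of the chain
system are diagonal and do not depend on $U_1,\dots,U_{2\ell}$. If neighboring
letters of $\tau$ differ by at most $w$, Assumption~\ref{ass2} holds.
\end{lemma}

\begin{proof}
Let $K=\{i:\tau_i=k\}$ and $J=\{i:\tau_i<k\}$, and let $\mathcal V_K$ be the
part of $\mathcal V$ that belongs to the cells in $K$. By \eqref{gauge},
\[
\widetilde S_k=\mathcal V_K(G_{KK}\otimes I_d)\mathcal V_K^\top,\qquad
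S_k=\mathcal V_K(G_k\otimes I_d)\mathcal V_K^\top,\qquad
G_k=G_{KK}-G_{KJ}G_{JJ}^{-1}G_{JK}.
\]
Deleting from $G$ the rows and columns with $\tau_i>k$ leaves a direct sum,
with one summand for each run of consecutive remaining indices. Since $\tau$ is
ranked, each run contains at most one index of $K$. Hence $G_{KK}$ and $G_k$
are diagonal. The orthogonal factors therefore cancel, and
$\widetilde S_k=G_{KK}\otimes I_d$, $S_k=G_k\otimes I_d$. Finally, since $G$ is
tridiagonal, $B_kB_l^\top=0$ for $k\ne l$ unless $k$ and $l$ are neighbors
somewhere in $\tau$.
\end{proof}

\subsection{Propagation along the chain}
By Lemma~\ref{lem:chain}, the data of a forward method carry no information
about the $U_j$. We now draw these matrices independently from the Haar
distribution. Hiding a chain by random rotations is a standard device
\cite{WS}. The conditioning argument below is related to the hidden Haar
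theorem of \cite{DEM}, and one rotation per layer is also used in
\cite[Appendix~C.4]{layers}.

By \eqref{chain}, a step involves each $U_j$ at most once, through a product
with either $U_j$ or $U_j^\top$. We define the \emph{front} $\varphi$ of a run
as follows. It starts at $0$, and increases by one at each step that involves a
product with $U_{\varphi+1}$ (as opposed to $U_{\varphi+1}^\top$). Thus
\begin{equation}\label{front}
\begin{aligned}
&\varphi\text{ moves from }2i-2\text{ to }2i-1
 \text{ only by a product with }B_{\tau_i},\\
&\varphi\text{ moves from }2i-1\text{ to }2i
 \text{ only by a product with }B_{\tau_i}^\top .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:front}
Let $U_1,\dots,U_{2\ell}$ be independent Haar orthogonal matrices. Consider a
method whose data do not depend on them, and which makes at most $Q<d-1$ steps.
Assume that $\varphi<j$ in every run, for a fixed $j\le2\ell$. Then any output
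$\widehat x\in\R^d$ of the method satisfies
\[
\|c\,v_j-\widehat x\|\ge|c|\,(1-D)\quad\text{for all }c\in\R,
\qquad\text{where}\quad D\ge0,\quad \E D\le\frac{Q(Q+1)+2\ell}{d-Q-1}.
\]
\end{lemma}

\begin{proof}
We condition on the random choices of the method, so that it is deterministic.
We then reveal more than it asks for. In each step we reveal separately each of
the products with $U_i$ or $U_i^\top$. When the front moves to $i$ we also
reveal $v_i=U_iv_{i-1}$. In particular $v_\varphi$ is always known. Let $\E'$
denote expectation conditional on everything revealed so far.

At any moment, what is known of $U_i$ is its restriction to a subspace $X_i$ of
dimension at most $Q+1$. Let $Y_i=U_iX_i$, and let $\Pi_i$ be the orthogonal
projector onto $X_i$. Conditionally, the $U_i$ are independent, and the
restriction of $U_i$ to $X_i^\perp$ is a uniformly distributed isometry onto
$Y_i^\perp$. This follows by induction on the number of revealed products.
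Indeed, each product concerns one matrix and a vector determined by the earlier
information. Moreover, if $H$ is a uniform isometry and $x$ a unit vector,
then, given $Hx$, the restriction of $H$ to $x^\perp$ is a uniform isometry
onto $(Hx)^\perp$. The same holds for $H^\top$.

Put $\delta=1/(d-Q-1)$. For fixed vectors $z,v$ of norm at most one,
$U_i(I-\Pi_i)v$ is uniform on a sphere of radius at most one in $Y_i^\perp$.
Hence
\begin{equation}\label{haar}
\E'(z^\top U_iv)^2\le(z^\top U_i\Pi_iv)^2+\delta .
\end{equation}

Let $\omega=\|\Pi_{\varphi+1}v_\varphi\|^2$, which is initially zero. We claim
that a step increases $\E\,\omega$ by at most $(Q+1)\delta$. Let $i=\varphi+1$
at the start of the step. We first reveal the products that involve matrices
other than $U_i$, which leaves $\omega$ unchanged. If $U_i$ is not involved we
are done. Otherwise there are two cases.
\begin{itemize}
\item The step involves $U_i^\top z$. If $z\in Y_i$ nothing changes, so we may
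assume that $z$ is a unit vector orthogonal to $Y_i$. Then $X_i$ gains the
direction $U_i^\top z$, and $\omega$ increases by $(z^\top U_iv_{i-1})^2$. By
\eqref{haar} this has conditional mean at most $\delta$.
\item The step involves $U_iz$, so the front moves to $i$. We reveal $v_i$
first. Summing \eqref{haar} over an orthonormal basis of $X_{i+1}$, we find
that the new value of $\omega$ has conditional mean
\[
\E'\|\Pi_{i+1}U_iv_{i-1}\|^2\le\|\Pi_iv_{i-1}\|^2+(Q+1)\delta .
\]
Revealing $U_iz$ afterwards does not change this new value.
\end{itemize}
This proves the claim. At the end of the run, therefore,
$\E\,\omega\le Q(Q+1)\delta$.

Now let $z_j=\widehat x/\|\widehat x\|$, with $z_j=0$ if $\widehat x=0$, and let
$z_{i-1}=(U_i\Pi_i)^\top z_i$ for $i=j,\dots,\varphi+1$. These vectors are
known and have norm at most one. Since $v_{i-1}$ is conditionally independent
of $U_i$, inequality \eqref{haar} gives
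\[
\E'(z_i^\top v_i)^2\le\E'(z_{i-1}^\top v_{i-1})^2+\delta .
\]
Moreover $(z_\varphi^\top v_\varphi)^2\le\omega$, because
$z_\varphi\in X_{\varphi+1}$. So $D=(z_j^\top v_j)^2$ satisfies
$\E'D\le\omega+2\ell\delta$, which gives the bound on $\E D$. Finally,
$\widehat x$ lies in the span of $z_j$, and the distance of $cv_j$ from this
span is $|c|\sqrt{1-D}\ge|c|(1-D)$.
\end{proof}

\subsection{Optimality of the direct solver}
For $g=0$ and $f\ne0$ we measure the error of an approximation $\widehat u$ by
\begin{equation}\label{erru}
\|u-\widehat u\|_{A_0}\,/\,\|f\|_{A_0^{-1}} .
\end{equation}
By \eqref{red}, $A_0^{1/2}u=(I-Z)A_0^{-1/2}f$, where the symmetric matrix
$Z=A_0^{-1/2}\bB^\top\bS^{-1}\bB A_0^{-1/2}$ has its eigenvalues in $[0,1]$.
The guess $\widehat u=\frac12A_0^{-1}f$, which needs no products, therefore has
error at most $\frac12$.

\begin{theorem}\label{thm:lower}
Suppose that in every run of a forward method there is an index $k$ for which
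it performs fewer than $\nu_k$ products with $B_k$, or fewer than $\nu_k$
products with $B_k^\top$. Then its worst-case error \eqref{erru}, over the
systems with $g=0$ that satisfy Assumptions~\ref{ass1} and~\ref{ass2}, is at
least $\frac12$. This holds even if $A_0=I$ and $\bA_+=0$.
\end{theorem}

\begin{proof}
Take the chain system with $\tau=\sigma$, so that $\ell=L$. For
$\varepsilon>0$ let $\psi=(\psi_0,\dots,\psi_L)=(1,\varepsilon,\dots,\varepsilon,1)$,
and set $C_{i,i-1}=\psi_i$, $C_{ii}=-\psi_{i-1}$. Then $C$ has full row rank
and its kernel is spanned by $\psi$. The vector $\xi$ in \eqref{sol} is the
orthogonal projection of $e_0$ onto this kernel, so
\[
\xi_L=\frac{1}{2+(L-1)\varepsilon^2}.
\]
By Lemmas~\ref{lem:word} and~\ref{lem:chain}, the system is admissible and the
data do not depend on the $U_j$. By \eqref{front}, the front can reach $2L$
only after $\nu_k$ products with $B_k$ and $\nu_k$ with $B_k^\top$, for every
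$k$. So Lemma~\ref{lem:front} applies with $j=2L$, and gives
\[
\|u-\widehat u\|\ge\|\xi_Lv_{2L}-\widehat u^{(L)}\|\ge\xi_L(1-D).
\]
Here $\|f\|=1$. The worst-case error is at least the average over the $U_j$,
and hence at least $\xi_L(1-\E D)$. Let $d\to\infty$ and then
$\varepsilon\to0$.
\end{proof}

\begin{Remark}\label{rem:reverse}
The theorem also holds when $A_1,\dots,A_N$ are required to be SPD. Taking
$\bA_+=\mu I$ only replaces $G$ by $G+\mu I$, and we can let $\mu\to0$. In this
class, knowledge of the \emph{reverse} Schur complement
$\Sigma=A_0+\bB^\top\bA_+^{-1}\bB$ considered in \cite{BB} gives
$u=\Sigma^{-1}(f+\bB^\top\bA_+^{-1}g)$ and $y=\bA_+^{-1}(\bB u-g)$. For
$w=N-1$, the number of products with the blocks $B_k$ is therefore $N$ with the
reverse Schur complement, against $2^N-1$ with the forward ones.
\end{Remark}

\section{Application of the analysis to iterative methods}\label{sec:iter}

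\subsection{Full versus incomplete Schur complements}
The systems used for Theorem~\ref{thm:lower} are not subject to any bound on
their conditioning. We now impose one. Let
$\widetilde{\bS}=\blkdiag(\widetilde S_1,\dots,\widetilde S_N)$ and fix
$\kappa>1$. Consider the systems with $y\ne0$ that satisfy
Assumptions~\ref{ass1} and~\ref{ass2}, and for which the eigenvalues of
$\widetilde{\bS}^{-1}\bS$ lie in an interval $[\alpha,\beta]$ with
$\beta/\alpha=\kappa$. The numbers $\alpha$ and $\beta$ are added to the data.
Let $\mathcal E(q)$ be the infimum, over the forward methods with at most $q$
$\bB$-steps, of the worst-case value on this class of the energy error
\begin{equation}\label{erry}
\|y-\widehat y\|_{\bS}\,/\,\|y\|_{\bS}.
\end{equation}
We write $T_q$ for the Chebyshev polynomial of degree $q$.

\begin{theorem}\label{thm:cheb}
For all $N\ge2$, $1\le w\le N-1$ and $\kappa>1$,
\[
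\mathcal E(q)=
\begin{cases}
1\Big/T_q\Big(\dfrac{\kappa+1}{\kappa-1}\Big)&\text{if }0\le q<L,\\[.8em]
0&\text{if }q\ge L.
\end{cases}
\]
For $q<L$ the infimum is attained by a method that does not use the full Schur
complements.
\end{theorem}

\begin{proof}
The case $q\ge L$ is Theorem~\ref{thm:upper}. Let $q<L$ and
$\gamma=(\kappa-1)/(\kappa+1)$.

For the upper bound, apply the Chebyshev iteration \cite{GV} to $\bS y=r$, with
preconditioner $\widetilde{\bS}$ and zero initial guess. Its $q$-th iterate
satisfies
\[
y-\widehat y=p(\widetilde{\bS}^{-1}\bS)\,y,\qquad
p(\lambda)=T_q\Big(\frac{\beta+\alpha-2\lambda}{\beta-\alpha}\Big)\Big/T_q(1/\gamma).
\]
Since $\widetilde{\bS}^{-1}\bS$ is self-adjoint in the $\bS$ inner product, the
error is at most $1/T_q(1/\gamma)$. For $q\ge1$ this iterate needs one
$\bB$-step to form $r$, and $q-1$ more for the products with $\bS$. For $q=0$
it is $\widehat y=0$.

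For the lower bound, first let $q\ge1$. Let $M$ be the transition matrix of the
reflecting random walk on $\{1,\dots,q+1\}$. Its nonzero entries are
$M_{12}=M_{q+1,q}=1$ and $M_{i,i\pm1}=\frac12$ for $2\le i\le q$. With
$\Theta=\operatorname{diag}(2^{-1/2},1,\dots,1,2^{-1/2})$, the matrix
$\Theta M\Theta^{-1}$ is symmetric and has its eigenvalues in $[-1,1]$. Set
\[
G=\blkdiag\big(I_{q+1}-\gamma\,\Theta M\Theta^{-1},\ I_{L-q-1}\big).
\]
This matrix is tridiagonal, has unit diagonal, and has its eigenvalues in
$[1-\gamma,1+\gamma]$. Let $\zeta_i=T_{q+1-i}(1/\gamma)$ for $1\le i\le q+1$.
By the Chebyshev recurrence, $(I-\gamma M)\zeta$ vanishes except in its first
entry. So the first $q+1$ entries of $G^{-1}e_1$ are proportional to
$\Theta\zeta$. In addition, the leading block of $G$ is unchanged when the
order of its indices is reversed. Therefore
\begin{equation}\label{green}
(G^{-1})_{q+1,1}=\frac{(G^{-1})_{11}}{T_q(1/\gamma)},\qquad
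(G^{-1})_{q+1,q+1}=(G^{-1})_{11}.
\end{equation}
For $q=0$ take $G=I_L$, which also satisfies \eqref{green}.

Cholesky factorization starting from the last index gives $G=RR^\top$ with $R$
upper bidiagonal. Consider the chain system with $\tau=\sigma$ and
$C=[\,R\ \ 0\,]$. By the proof of Lemma~\ref{lem:chain}, $\widetilde{\bS}=I$.
So the system is admissible, with $[\alpha,\beta]=[1-\gamma,1+\gamma]$. Since
$Ce_0=R_{11}e_1$, formulas \eqref{gauge} and \eqref{sol} give
\[
\eta_{q+1}=R_{11}(G^{-1})_{q+1,1},\qquad \|y\|_{\bS}^2=R_{11}^2(G^{-1})_{11}.
\]
By \eqref{front}, a method with at most $q$ $\bB$-steps has $\varphi\le2q$.
Hence Lemma~\ref{lem:front} applies with $j=2q+1$. The diagonal block of
$\bS^{-1}$ that belongs to cell $q+1$ is $(G^{-1})_{q+1,q+1}I_d$. By the
Cauchy--Schwarz inequality,
\[
\|y-\widehat y\|_{\bS}
\ge\frac{\|y^{(q+1)}-\widehat y^{(q+1)}\|}{\sqrt{(G^{-1})_{q+1,q+1}}}
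\ge\frac{|\eta_{q+1}|\,(1-D)}{\sqrt{(G^{-1})_{q+1,q+1}}} .
\]
Dividing by $\|y\|_{\bS}$ and using \eqref{green}, we obtain
\begin{equation}\label{defect}
\frac{\|y-\widehat y\|_{\bS}}{\|y\|_{\bS}}\ge\frac{1-D}{T_q(1/\gamma)} .
\end{equation}
Taking expectations and letting $d\to\infty$ completes the proof.
\end{proof}

In particular, the number of $\bB$-steps needed to guarantee an error
\eqref{erry} of at most $\varepsilon\in(0,1)$ on this class is exactly
\[
\min\left\{L,\ \left\lceil
\frac{\operatorname{arccosh}(1/\varepsilon)}
{\operatorname{arccosh}\big((\kappa+1)/(\kappa-1)\big)}\right\rceil\right\}.
\]

\subsection{Block preconditioners}
Consider a Krylov method for \eqref{sys}, such as MINRES or (flexible) GMRES,
whose $n$-th iterate takes at most $n+1$ products with $\mathcal A$ and $n+1$
applications of a preconditioner.

\begin{corollary}\label{cor:krylov}
Let $w=N-1$. Suppose that each application of the preconditioner uses only the
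data of Definition~\ref{def:method} and a bounded number of steps, with at most
$s$ products with $B_1$. If the worst-case error \eqref{erru} of the $n$-th
iterate is less than $\frac12$, then
\[
(n+1)(s+1)\ge2^{N-1}.
\]
\end{corollary}

\begin{proof}
The iterate is computed by a forward method with at most $(n+1)(s+1)$ products
with $B_1$. Apply Theorem~\ref{thm:lower} with $\nu_1=2^{N-1}$.
\end{proof}

The corollary applies with $s=0$ to the block diagonal preconditioners built
from $A_0$ and the $S_k$ or $\widetilde S_k$. It applies with $s\le1$ to the
block triangular ones obtained by adding $\bB$ or $\bB^\top$. It also covers
preconditioners that keep any selection of the other blocks of the triangular
factor, provided that these are applied through the $B_k$ and not stored. None
of them can have both an iteration count and a number of products per iteration
bounded by a polynomial in $N$ alone. For block tridiagonal systems, the
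preconditioners of \cite{SZ,CJL,PP} have both properties.

\subsection{Reordering the blocks}
The $S_k$ depend on the order in which the blocks $1,\dots,N$ are eliminated.
For general arrow matrices, choosing the best order for the given matrix does
not lower the threshold $2^N-1$. With any fixed number of orders the threshold
remains exponential.

\begin{corollary}\label{cor:orders}
Let $w=N-1$. Suppose that $m$ orderings of the blocks $1,\dots,N$ are selected
by an arbitrary rule, which may depend on $\mathcal A$ but not on the
right-hand side. Add these orderings, and the full Schur complements for each
of them, to the data of Theorem~\ref{thm:cheb}. Then still
\[
\mathcal E(q)=1\Big/T_q\Big(\frac{\kappa+1}{\kappa-1}\Big)
\qquad\text{for }0\le q<2^{\lceil N/m\rceil}-1 .
\]
\end{corollary}

\begin{proof}
Only the lower bound needs a proof. Fix an $m$-tuple $\pi$ of orderings. Let
$\Gamma_1$ list, once each, the blocks that come last in at least one of them.
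Define $\Gamma_2$ in the same way among the remaining blocks, and continue
until all blocks are used. This gives $p\ge\lceil N/m\rceil$ nonempty lists.
Starting from the empty word $\tau^{[p+1]}$, set
\[
\tau^{[i]}=\tau^{[i+1]}\,\Gamma_i\,\tau^{[i+1]},\qquad i=p,\dots,1 .
\]
For each ordering in $\pi$, the list $\Gamma_i$ contains a letter that comes
after all the letters of $\tau^{[i+1]}$. By induction, $\tau^{[1]}$ is ranked
with respect to each of the $m$ orderings. Its length $\ell$ is at least
$2^p-1>q$. Let $\mathcal A_\pi$ be the matrix of the chain system on this word,
with $C$ as in the proof of Theorem~\ref{thm:cheb} and $\ell$ in place of $L$.
By Lemma~\ref{lem:chain}, its Schur complements for the orderings in $\pi$ do
not depend on its orthogonal matrices.

Let $\mathcal A$ be the blockwise direct sum of independent random matrices
$\mathcal A_\pi$, one for each tuple $\pi$. It is admissible, with the same
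interval $[1-\gamma,1+\gamma]$. For each $\pi$, run the method on $\mathcal A$
with the tuple $\pi$ and with the right-hand side of the summand
$\mathcal A_\pi$, extended by zeros. If necessary, stop the run when its
allowance of steps is used up. Conditionally on the other summands,
Lemma~\ref{lem:front} applies to $\mathcal A_\pi$. Hence \eqref{defect} holds
with a variable $D_\pi\ge0$, and $\E\sum_\pi D_\pi\to0$ as $d\to\infty$. So
there are realizations of $\mathcal A$ for which all the $D_\pi$, averaged over
the random choices of the method, are as small as we wish at the same time. On
such a matrix the bound holds whichever tuple the rule selects.
\end{proof}

\section{Conclusions}\label{sec:conc}
We have determined how many products with each off-diagonal block are needed to
solve an arrow-shaped system from its exact forward Schur complements. The
total is linear in $N$ for coupling bandwidth one, quadratic for bandwidth two,
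exponential from bandwidth three on, and $2^N-1$ for general arrow matrices.
Below this number of steps, the Chebyshev iteration with the incomplete Schur
complements is optimal in the worst case. This supports the preference for the
incomplete Schur complements expressed in \cite{BB}, and extends the comparison
from block diagonal preconditioners to all forward methods.

These are worst-case statements in exact arithmetic. The lower bounds use large
blocks, as they must, since $\bB$ can be read off in $n_0$ steps. They do not
cover methods that are given other precomputed matrices, such as the reverse
Schur complement or the off-diagonal blocks of the triangular factor.

Two problems remain open. The first is to find the exact counts for coupling
patterns that are not banded. The second is to decide whether a number of
products polynomial in $N$ suffices when the Schur complements of all the
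orderings are available, a case in which Corollary~\ref{cor:orders} gives no
useful bound.

\begin{thebibliography}{99}

\bibitem{AV} O.~Axelsson and P.~S. Vassilevski, \emph{Algebraic multilevel
preconditioning methods.~I}, Numer. Math. 56 (1989), 157--177.

\bibitem{BeikBenzi} F.~P.~A. Beik and M.~Benzi, \emph{Iterative methods for
double saddle point systems}, SIAM J. Matrix Anal. Appl. 39 (2018), 902--921.

\bibitem{BB} L.~Bergamaschi and M.~Bergamaschi, \emph{Block diagonal
preconditioners for arrow-shaped multiple saddle-point linear systems},
arXiv:2610.17940, 2026.

\bibitem{BG} S.~Bradley and C.~Greif, \emph{Classification of double
saddle-point systems}, arXiv:2605.14157, 2026.

\bibitem{BGN} B.~L. Buzbee, G.~H. Golub and C.~W. Nielson, \emph{On direct
methods for solving Poisson's equations}, SIAM J. Numer. Anal. 7 (1970),
627--656.

\bibitem{CJL} M.~Cai, G.~Ju and J.~Li, \emph{Schur complement based
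preconditioners for twofold and block tridiagonal saddle point problems},
arXiv:2108.08332, 2021.

\bibitem{DEM} M.~Derezi\'nski, E.~N. Epperly and R.~A. Meyer, \emph{The
matrix-vector complexity of $Ax=b$}, arXiv:2602.04842, 2026.

\bibitem{GV} G.~H. Golub and R.~S. Varga, \emph{Chebyshev semi-iterative
methods, successive overrelaxation iterative methods, and second order
Richardson iterative methods.~I}, Numer. Math. 3 (1961), 147--156.

\bibitem{Ipsen} I.~C.~F. Ipsen, \emph{A note on preconditioning nonsymmetric
matrices}, SIAM J. Sci. Comput. 23 (2001), 1050--1051.

\bibitem{IRV} A.~V. Iyer, H.~D. Ratliff and G.~Vijayan, \emph{Optimal node
ranking of trees}, Inform. Process. Lett. 28 (1988), 225--229.

\bibitem{MGW} M.~F. Murphy, G.~H. Golub and A.~J. Wathen, \emph{A note on
preconditioning for indefinite linear systems}, SIAM J. Sci. Comput. 21 (2000),
1969--1972.

\bibitem{Nem} A.~S. Nemirovsky, \emph{Information-based complexity of linear
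operator equations}, J. Complexity 8 (1992), 153--175.

\bibitem{layers} \emph{Optimal oracle complexity of saddle-point problems with
nonlinear coupling}, preprint, arXiv:2612.50851.

\bibitem{PP} J.~W. Pearson and A.~Potschka, \emph{On symmetric positive
definite preconditioners for multiple saddle-point systems}, IMA J. Numer.
Anal. 44 (2024), 1731--1750.

\bibitem{Shamir} O.~Shamir, \emph{A simple complexity lower bound for solving
$Ax=b$}, arXiv:2609.10874, 2026.

\bibitem{SZ} J.~Sogn and W.~Zulehner, \emph{Schur complement preconditioners
for multiple saddle point problems of block tridiagonal form with application
to optimization problems}, IMA J. Numer. Anal. 39 (2019), 1328--1359.

\bibitem{SO} B.~S. Southworth and S.~A. Olivier, \emph{A note on $2\times2$
block-diagonal preconditioning}, arXiv:2001.00711, 2020.

\bibitem{WS} B.~Woodworth and N.~Srebro, \emph{Tight complexity bounds for
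optimizing composite objectives}, Advances in Neural Information Processing
Systems 29, 2016.

\end{thebibliography}
\end{document}
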